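\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\FROB}{\mathsf{FROB}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\im}{im}

\title{Deterministic Frobenius Forms and Sparse Determinants\\ in the Congested Clique Model, with Applications to Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gall [DISC'16] brought Wiedemann's method to the congested clique model. With two random vectors, it finds the minimal polynomial of a matrix in about as many rounds as a matrix product. We ask whether suitable vectors can be found at that cost without randomness, and show that they can, together with the whole similarity class of the matrix. Over any finite field of polynomial order, the Frobenius form of an $n\times n$ matrix and a transformation to it can be computed deterministically within a factor $n^{o(1)}$ of the round complexity of matrix multiplication, which currently gives $O(n^{1/9+\epsilon})$ rounds. The algorithm uses the unrestricted local computation of the model to find one input-independent preconditioner. We also show that sparse matrices can be handled below this bound: with $m$ nonzero entries, $n\le m\le n^{4/3}$, the characteristic polynomial takes $O(m^{1/12+\epsilon})$ deterministic rounds. Applications include counting walks of all lengths modulo a small prime, and a faster randomized algorithm for the size of a maximum matching in sparse graphs.
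\end{abstract}

\section{Introduction}
\paragraph{Background.}
In the congested clique model, $n$ nodes work in synchronous rounds, and in each round every node may send $O(\log n)$ bits to every other node. Only rounds are counted; local computation is free. Censor-Hillel et al.~\cite{CKK} showed that two $n\times n$ matrices can be multiplied in $O(n^{1-2/\omega+\epsilon})$ rounds, where $\omega$ is the exponent of matrix multiplication. The recent bound $\omega\le 9/4$ \cite{OAI,ABZ} makes this $O(n^{1/9+\epsilon})$.

Le Gall \cite{LG} developed linear algebra in this model along two routes. The deterministic route follows Preparata and Sarwate \cite{PS} and computes the traces of the powers of $A$. It yields the determinant and the inverse with exponent $1-1/\omega$, now $5/9$, when the characteristic exceeds $n$. The randomized route follows Wiedemann \cite{Wie}. It draws vectors $v,w$ and recovers the minimal polynomial of $A$ from the sequence $wA^iv$. Over large fields this yields the determinant, the rank and the solution of a nonsingular system with exponent $1-2/\omega$.

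The two routes differ in more than speed. Traces cannot distinguish one nilpotent matrix from another, so they determine neither the minimal polynomial nor the rank. This suggests our main question: \emph{can the nodes find Wiedemann's vectors deterministically, in about the number of rounds that it takes to use them?} Since Wiedemann's method was invented for sparse matrices, we also ask whether sparsity takes such computations below the bound for matrix multiplication.

\paragraph{Our results.}
Throughout, $\F$ is a finite field of order at most polynomial in $n$, of any characteristic, and $\epsilon>0$ is an arbitrary constant. We write $\mu$ for the deterministic round complexity of multiplying two $n\times n$ matrices over $\F$.

Every $A\in\F^{n\times n}$ is similar to a unique block-diagonal matrix whose blocks are the companion matrices of nonconstant monic polynomials $f_1,\dots,f_k$ with $f_{a+1}\mid f_a$. This is its Frobenius form, and $f_1$ is its minimal polynomial. The problem $\FROB(n,\F)$ asks for this form and for a change of basis that produces it.

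\begin{theorem}\label{th:frob}
The deterministic round complexity of $\FROB(n,\F)$ is at most $\mu\cdot2^{O(\sqrt{\log n})}$. In particular, it is $O(n^{1-2/\omega+\epsilon})$.
\end{theorem}

\begin{corollary}\label{cor:all}
Within the bound of Theorem \ref{th:frob}, the nodes can deterministically
\begin{itemize}
\item[(a)] find the minimal polynomial of $A$, and vectors $v,w$ such that it is also the minimal generating polynomial of the sequence $(wA^iv)_{i\ge0}$;
\item[(b)] decide whether two matrices are similar, and if so find a conjugating matrix;
\item[(c)] compute the determinant, the rank, a basis of the kernel and the inverse (if it exists), and solve any consistent system $Ax=b$.
\end{itemize}
\end{corollary}

Multiplication is used as a black box, so any faster deterministic protocol for it carries over. For inversion the bound is optimal up to the factor $2^{O(\sqrt{\log n})}$, by the classical reduction of a product to $O(1)$ inversions of block-triangular matrices.

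The proof relies on one fixed pair of matrices that preconditions \emph{all} inputs at once (Proposition~\ref{prop:precond}). Almost every pair works, but we have no explicit example, and the nodes find one by local exhaustive search. This is the only step that we cannot do in polynomial local time, and removing it is an open question. The determinant, the inverse and our second theorem do not need it.

\begin{theorem}\label{th:sparse}
Let $n\le m\le n^{4-6/\omega}$. The characteristic polynomial of a matrix in $\F^{n\times n}$ with at most $m$ nonzero entries can be computed deterministically in $O\big(m^{\frac{\omega-2}{4\omega-6}+\epsilon}\big)$ rounds.
\end{theorem}

For $\omega=9/4$ this is $O(m^{1/12+\epsilon})$ rounds for $m\le n^{4/3}$. When $m=n^c$ with $12/11<c<4/3$, it beats both the randomized algorithm of \cite{LG} and the $O(m/n)$ rounds needed to collect the matrix at one node.

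In the centralized setting, Giesbrecht \cite{Gie} computes the Frobenius form by a processor-efficient parallel algorithm, but uses randomness. Storjohann \cite{Sto} is deterministic and uses $\tilde O(n^\omega)$ operations, but is sequential. The deterministic parallel algorithms of Mulmuley \cite{Mul} for the rank and of Villard \cite{Vil97} for normal forms do polynomially more work than a matrix product. Eberly et al.~\cite{EGGSV} use block Krylov methods to speed up sequential randomized computations with sparse matrices.

Our closest technical precursor is Villard's recent division-free algorithm for the characteristic polynomial \cite{Vil26}, which builds on \cite{KV} and leaves parallel depth aside. Section~\ref{sec:char} adapts it to our model. Section~\ref{sec:rank} extracts kernels from characteristic polynomials, and Sections~\ref{sec:frob} and~\ref{sec:sparse} prove the two theorems.

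\paragraph{Applications of our results.}
Once the Frobenius form of an adjacency matrix is known, the walks of \emph{every} length from any given source can be counted modulo a small prime in $O(1)$ rounds. Theorem~\ref{th:sparse} speeds up the computation of the matching number in sparse graphs, bipartite or not. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering
\caption{Round complexities for $\omega=9/4$, omitting factors $n^\epsilon$. A star marks a randomized algorithm. The algebraic bounds of \cite{LG} assume characteristic above $n$ (deterministic) or a large field (randomized). Here $m\ge n$ bounds the number of nonzero entries or edges.}\label{tab}
\vspace{2mm}
\begin{tabular}{|l|l|l|}\hline
Problem&This paper&From \cite{LG}\\\hline
Frobenius form, similarity&$n^{1/9}$&---\\
Minimal polynomial, rank&$n^{1/9}$&$n^{1/9}$ $(\ast)$\\
Inverse&$n^{1/9}$&$n^{5/9}$\\
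Determinant&$\min\{m^{1/12},n^{1/9}\}$&$n^{5/9}$, or $n^{1/9}$ $(\ast)$\\
Size of a maximum matching&$\min\{m^{1/12},n^{1/9}\}$ $(\ast)$&$n^{1/9}$ $(\ast)$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $A[i,\ast]$ and $A[\ast,j]$ for the rows and columns of $A$. We assume that $n$ is large. We let $\omega\in[2,3]$ be any number such that $d\times d$ matrix multiplication has rank $O(d^{\omega+\epsilon})$ uniformly over all fields. The exponent is at most $9/4$ over each field \cite[Theorem 1.1]{ABZ}. A bilinear algorithm over $\mathbb Q$ remains valid in all but finitely many characteristics, so $\omega=9/4$ is admissible.

A task is \emph{fast} if it has a deterministic algorithm with $\mu\cdot 2^{O(\sqrt{\log n})}$ rounds. A polylogarithmic number of fast tasks is again fast.

We fix an extension $\K$ of $\F$ whose order $q$ is at least $n^{17}$ and at most polynomial in $n$. Its degree is $O(\log n)$. A product over $\K$ of matrices with $O(n)$ rows and columns therefore reduces to $O(\log^2n)$ products in $\F^{n\times n}$, and is fast. The statements of Sections~\ref{sec:char} and~\ref{sec:rank} hold with the same proofs for matrices of dimension $O(n)$. Rectangular matrices are padded with zeros.

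\paragraph{Algebraic problems in the congested clique model.}
A matrix is stored by giving its $\ell$-th row and column to node $\ell$. Our main problem is the following.

\medskip
\noindent$\FROB(n,\F)$ --- Frobenius form

Input: a matrix $A\in\F^{n\times n}$.

Output: $f_1,\dots,f_k$, known to all nodes, and $T,T^{-1}$ with $T^{-1}AT$ in Frobenius form.
\medskip

\begin{lemma}[\cite{Len}]\label{lem:route}
If every node is the source and the destination of $O(sn)$ messages, where $s\ge1$, they can be delivered deterministically in $O(s)$ rounds. Moreover, $O(n)$ keys per node can be sorted in $O(1)$ rounds.
\end{lemma}
The case $s>1$ follows from the case $s=1$ by splitting the messages between each pair of nodes evenly into $\lceil s\rceil$ batches. Thus $O(1)$ rounds suffice to rearrange an evenly distributed array of $O(n^2)$ words, or to make $O(n)$ words known to everyone. We do both without comment.

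\paragraph{Products of polynomial matrices.}
The next lemma packs many small products into one, using the Ruzsa--Szemer\'edi construction \cite{RS}.

\begin{lemma}\label{lem:poly}
Let $bt=O(n)$. Multiplying two $b\times b$ matrices over $\K[x,z]$, of degree $O(t)$ in each variable, is fast.
\end{lemma}
\begin{proof}
Evaluate on a grid of $O(t)\times O(t)$ points, one variable at a time. Each pass applies a linear map to vectors of length $O(t)$ and total length $O(n^2)$, so it is local after a rearrangement. The same holds for interpolation. It remains to compute $O(t^2)$ products of $b\times b$ matrices over $\K$.

By Behrend's theorem \cite{Beh}, there is a set $\Sigma\subseteq[t]$ of size $t\cdot2^{-O(\sqrt{\log t})}$ with no three-term arithmetic progression. Take pairs $(X_{a,s},Y_{a,s})$ indexed by $[t]\times\Sigma$. Form two matrices $X,Y$ of $3t\times3t$ blocks, with $X_{a,s}$ at position $(a,a+s)$ of $X$, with $Y_{a,s}$ at position $(a+s,a+2s)$ of $Y$, and with zeros elsewhere. In $\Sigma$, the equation $s'+s''=2s$ forces $s'=s''=s$. Hence block $(a,a+2s)$ of $XY$ is $X_{a,s}Y_{a,s}$, and $2^{O(\sqrt{\log n})}$ products of dimension $O(n)$ suffice.
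\end{proof}

\section{Characteristic Polynomials and Polynomials of a Matrix}\label{sec:char}
Let $N=O(n)$ be a power of two. Let $S$ be the $N\times N$ shift, defined by $Se_i=e_{i+1}$ for $i<N$ and $Se_N=0$. For $B\in\K^{N\times N}$ put
\[
\chi_B(\lambda,z)=\det(\lambda I-S-zB).
\]
The scheme of nested projections below is Villard's \cite{Vil26}. A note in that paper reports an independent variant obtained by Giesbrecht, with a nilpotent matrix and Newton iteration, and we use a variant of that kind. Newton iteration on structured matrices over power series is due to Pan \cite{Pan}. We give the details because we need few \emph{consecutive} products.

\begin{proposition}\label{prop:chi}
Computing the coefficients of $\chi_B$ is fast.
\end{proposition}
\begin{proof}
Let $M=S+zB$. There is one level for each $t=1,2,4,\dots,N$. At level $t$ put $b=N/t$ and
\[
U_t=[e_t|e_{2t}|\cdots|e_N],\qquad V_t=[e_1|e_{t+1}|\cdots|e_{N-t+1}],\qquad H_i=U_t^TM^iV_t .
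\]
The $b\times b$ matrix $H_i$ has degree at most $i$ in $z$. The \emph{data of level $t$} are $H_0,\dots,H_{3t-1}$. The data of level $1$ are $I,M,M^2$. All computations at level $t$ are done modulo $z^{6t}$.

\emph{Passing to the next level.}
Let $\mathcal C=[M^{t-1}V_t|\cdots|MV_t|V_t]$, and let $\mathcal O$ have block rows $U_t^TM^i$ for $0\le i<t$. Then
\[
\mathcal T=\mathcal O\mathcal C=(H_{t-1+i-j})_{0\le i,j<t}
\]
is block Toeplitz. At $z=0$ we have $H_{t-1}=I$, and $H_i=0$ for all other $i\le 2t-2$. So $\mathcal T\equiv I\pmod z$, the square matrices $\mathcal T,\mathcal O,\mathcal C$ are invertible over $\K[[z]]$, and $\mathcal C\mathcal T^{-1}\mathcal O=I$. Inserting this identity between $M^a$ and $M^c$ gives
\begin{equation}\label{eq:ext}
H_{a+c}=\sum_{j=0}^{t-1}H_{a+t-1-j}Y_j,\qquad\text{where } (Y_j)_{0\le j<t}=\mathcal T^{-1}(H_{c+i})_{0\le i<t}.
\end{equation}
Suppose that $H_0,\dots,H_{L-1}$ are known, and take $c=L-t$. One multiplication by $\mathcal T^{-1}$ and one product as in Lemma~\ref{lem:poly} give all terms up to $H_{2L-2t}$. Doing this for $L=3t$ and then $L=4t$ gives $H_0,\dots,H_{6t-1}$. These are exact, since their degrees are below $6t$. The columns of $U_{2t}$ and $V_{2t}$ are among those of $U_t$ and $V_t$, so the data of level $2t$ are obtained by taking submatrices.

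At level $N$, take $c=N$ in (\ref{eq:ext}). Then $M^NV_N=\sum_jY_jM^{N-1-j}V_N$. Since $\mathcal C$ is invertible, the Cayley--Hamilton theorem gives $\chi_B=\lambda^N-\sum_jY_j\lambda^{N-1-j}$. This is exact too, because $\deg_z\chi_B\le N$.

\emph{Multiplying by $X=\mathcal T^{-1}$.}
Let $Z$ and $C$ be the nilpotent and the cyclic downward shift by one block. The matrix $Z\mathcal T-\mathcal TC$ vanishes outside its first block row and last block column. From these we read off a factorization $Z\mathcal T-\mathcal TC=\Gamma\Gamma'$ with inner dimension $2b$. Then $XZ-CX=(X\Gamma)(\Gamma'X)$. As $Z^t=0$, iterating this relation gives
\[
X=\Phi(X\Gamma,\Gamma'X),\qquad\text{where }\Phi(\Lambda,\Lambda')=-\sum_{i=0}^{t-1}C^{-i-1}\Lambda\Lambda'Z^i .
\]
Applying $\Phi(\Lambda,\Lambda')$ to $O(b)$ columns or rows amounts to one ordinary and one cyclic convolution of sequences of blocks. Applying $\mathcal T$ is one convolution. Each takes $O(1)$ products as in Lemma~\ref{lem:poly}.

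Suppose that $(\Lambda,\Lambda')\equiv(X\Gamma,\Gamma'X)\pmod{z^k}$. For $k=1$ this holds with $(\Lambda,\Lambda')=(\Gamma,\Gamma')$. Put $\tilde X=\Phi(\Lambda,\Lambda')$ and $X'=2\tilde X-\tilde X\mathcal T\tilde X$. Then
\[
X-X'=(X-\tilde X)\mathcal T(X-\tilde X)\equiv0\pmod{z^{2k}} .
\]
So the pair $(X'\Gamma,\Gamma'X')$ is correct modulo $z^{2k}$. It is computed with $O(1)$ products, without forming $X'$. After $O(\log 2t)$ iterations we can apply $X$ modulo $z^{6t}$. All levels together use $O(\log^2n)$ products.
\end{proof}

\begin{proposition}\label{prop:eval}
For $A\in\K^{n\times n}$, computing the characteristic polynomial is fast. So is computing $f(A)$ for a polynomial $f$ known to all nodes, and hence $A^{-1}$ when it exists.
\end{proposition}
\begin{proof}
Pad $A$ with zeros to an $N\times N$ matrix $B$, and write $\det(\lambda I-B)=\sum_jc_j\lambda^{N-j}$. The homogeneous part of $\chi_B$ of degree $N$ is $\det(\lambda I-zB)$, so $c_j$ is the coefficient of $\lambda^{N-j}z^j$ in $\chi_B$.

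For $j\in[N]$ let $\psi_j=\sum_{i<j}c_i\lambda^{j-1-i}$. The adjugate of $\lambda I-B$ is $\sum_j\lambda^{N-j}\psi_j(B)$. The gradient of $c_j$ with respect to $B$ is therefore $-\psi_j(B)^T$. The $\psi_j$ are monic of degrees $0,\dots,N-1$, so each node can write $f\equiv\sum_j\gamma_j\psi_j$ modulo the characteristic polynomial of $B$. Then $-f(B)^T$ is the gradient of $\sum_j\gamma_jc_j$, with the $\gamma_j$ held constant.

We compute this gradient by the reverse differentiation of Baur and Strassen \cite{BS}. The algorithm of Proposition~\ref{prop:chi} has no branches or input-dependent divisions. Each of its $O(\log^2n)$ steps is a product as in Lemma~\ref{lem:poly}, a sum or difference of arrays, or a copy of entries to fixed positions. Steps of the last two kinds reverse to steps of those kinds. For a product $W=XY$, index coefficients by exponent pairs and mark gradients by bars. The reverse step adds $\sum_c\bar W_{a+c}Y_c^T$ to $\bar X_a$ and adds $\sum_aX_a^T\bar W_{a+c}$ to $\bar Y_c$. After reversing the order of coefficients, these are two more products as in Lemma~\ref{lem:poly}.
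\end{proof}

\section{Deterministic Computation of Kernels}\label{sec:rank}
The degree of $\chi_B$ in $z$ is at most $\rk(B)$, but it can be much smaller. In this section we show that one preconditioner makes it at least half the rank for every input, and then remove the rank in logarithmically many steps.

\subsection{A preconditioner for all matrices}
\begin{proposition}\label{prop:precond}
Let $N$ be the power of two with $32n\le N<64n$. There are $P\in\K^{N\times n}$ and $Q\in\K^{n\times N}$ such that $\deg_z\chi_{PAQ}\ge\rk(A)/2$ for every $A\in\K^{n\times n}$.
\end{proposition}

A union bound over the matrices of rank $r$ needs failure probability $q^{-\Omega(nr)}$, far below what the Schwartz--Zippel lemma gives. We obtain it from a dimension bound. The idea comes from Laumon's theorem that the global nilpotent cone is Lagrangian \cite{Lau,Gin}. The following proof is direct and works in every characteristic.

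\begin{lemma}\label{lem:dim}
Let $\bar\K$ be the algebraic closure of $\K$. Let $\mathcal Z_d$ be the variety of pairs $U,V\in\bar\K^{N\times r}$ with $\deg_z\chi_{UV^T}\le d$. Then $\dim\mathcal Z_d\le Nr+r^2+Nd$.
\end{lemma}
\begin{proof}
The coefficient of $\lambda^iz^j$ in $\chi_{UV^T}$ is homogeneous of degree $2j$ in $(U,V)$. So every irreducible component of $\mathcal Z_d$ is a cone, and meets $\mathcal Z_0$ at the origin. Inside $\mathcal Z_d$, the set $\mathcal Z_0$ is defined by the $Nd$ coefficients with $0\le i<N$ and $1\le j\le d$. Hence $\dim\mathcal Z_d\le\dim\mathcal Z_0+Nd$, and we may assume $d=0$.

Take an irreducible component of $\mathcal Z_0$, of dimension $D$, with function field $L$. View the coordinate functions $U,V$ as matrices over $L$. Since $\bar\K$ is perfect, the $\bar\K$-derivations of $L$ form an $L$-vector space of dimension $D$. A derivation $\delta$ is determined by $(\delta U,\delta V)$. Extend it to $L(\lambda)$ by $\delta\lambda=0$, and put
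\[
\theta(\delta)=\tr(V^T\delta U).
\]
We will show that $\theta$ vanishes on a subspace of codimension at most $r^2$ that is closed under commutators.

Define a row vector, a column vector and an $r\times r$ matrix by
\[
u=\sum_{i=1}^NU[i,\ast]\lambda^{i-1},\qquad v=\sum_{i=1}^NV[i,\ast]^T\lambda^{-i},\qquad G=V^T(\lambda I-S)^{-1}U=\sum_{i\ge0}V^TS^iU\lambda^{-i-1}.
\]
Then $G$ consists of the terms of $vu$ with negative powers of $\lambda$. Also $\theta(\delta)=\Res(\delta u\cdot v)$, where $\Res$ takes the coefficient of $\lambda^{-1}$.

Since $\chi_{UV^T}=\lambda^N\det(I-zG)$ does not depend on $z$, the matrix $G$ is nilpotent. Choose a complete flag $(F_a)$ in $L(\lambda)^r$ with $GF_a\subseteq F_{a-1}$. The rings $L[\lambda]$ and $L[\lambda^{-1}]$ are principal ideal domains with fraction field $L(\lambda)$. So there are $W_0\in\mathrm{GL}_r(L[\lambda])$ and $W_\infty\in\mathrm{GL}_r(L[\lambda^{-1}])$ whose first $a$ columns span $F_a$, for every $a$. Then $W_0^{-1}GW_0$ is strictly upper triangular, and $W_\infty=W_0\Theta$ with $\Theta$ upper triangular.

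Put $\tilde u=uW_0$ and $\tilde v=W_0^{-1}v$. The matrix $\tilde v\tilde u-W_0^{-1}GW_0$ is polynomial in $\lambda$, so the diagonal entries $\tilde v_a\tilde u_a$ have no pole at $0$. Applying $\delta$ cannot lower the order of vanishing of $\tilde u_a$ at $0$. Therefore $\Res(\delta\tilde u\cdot\tilde v)=0$. Expanding $\delta\tilde u=\delta u\,W_0+u\,\delta W_0$ gives
\begin{equation}\label{eq:theta}
\theta(\delta)=-\Res\tr(\delta W_0\,W_0^{-1}vu)=-\Res\tr(\delta W_0\,W_0^{-1}G)=-\Res\tr(\delta W_\infty W_\infty^{-1}G).
\end{equation}
The second equality holds because $vu-G$ is polynomial. The last two traces differ by $\tr(\delta\Theta\,\Theta^{-1}\cdot W_0^{-1}GW_0)$, which is zero because this product is strictly upper triangular.

Let $\mathcal D$ consist of the derivations that kill the $r^2$ entries of the constant term of $W_\infty$. It is a subspace of dimension at least $D-r^2$, closed under commutators. For $\delta\in\mathcal D$, both $\delta W_\infty$ and $G$ contain only negative powers of $\lambda$, and $W_\infty^{-1}$ contains no positive power. So (\ref{eq:theta}) gives $\theta(\delta)=0$. For $\delta,\delta'\in\mathcal D$ it follows that
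\[
0=\delta\big(\theta(\delta')\big)-\delta'\big(\theta(\delta)\big)-\theta([\delta,\delta'])=\tr\big(\delta V^T\,\delta'U-\delta'V^T\,\delta U\big).
\]
Thus $\delta\mapsto(\delta U,\delta V)$ embeds $\mathcal D$ as a totally isotropic subspace for a nondegenerate bilinear form on $L^{2Nr}$. Hence $D-r^2\le Nr$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:precond}]
We use the following consequence of B\'ezout's inequality (see \cite{Hei} and \cite[Lemma 2.1]{CM}): a variety of dimension $D$ in $\bar\K^s$, defined by polynomials over $\K$ of degree at most $e$, has at most $e^sq^D$ points in $\K^s$.

Choose $P,Q$ uniformly at random. Fix $A=U_0V_0^T$ of rank $r\ge1$, with $U_0,V_0\in\K^{n\times r}$. Then $U=PU_0$ and $V=Q^TV_0$ are independent and uniform. The pair $(P,Q)$ fails on $A$ exactly when $(U,V)\in\mathcal Z_d$ for $d=\lceil r/2\rceil-1$. By Lemma~\ref{lem:dim} this variety has dimension at most $7Nr/4$. Its equations have degree at most $2r\le N$. Since $q\ge N^{16}$, the failure probability is at most
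\[
N^{2Nr}q^{-Nr/4}\le q^{-Nr/8}\le q^{-4nr}.
\]
There are at most $q^{2nr}$ matrices of rank $r$, and $\sum_{r\ge1}q^{-2nr}<1$.
\end{proof}

Each node locally finds the lexicographically first such pair, which depends only on $n$ and $\K$.

\subsection{Generalized inverses and pivots}
A \emph{generalized inverse} of $A$ is a matrix $X$ with $AXA=A$. In that case
\[
\ker(XA)=\ker A=\im(I-XA),\qquad \ker(I-AX)=\im A .
\]
If $A$ is block diagonal, possibly with rectangular blocks, then the corresponding diagonal blocks of $X$ are generalized inverses of the blocks of $A$. One computation therefore serves all blocks.

\begin{proposition}\label{prop:ginv}
Computing a generalized inverse of $A\in\F^{n\times n}$ is fast.
\end{proposition}
\begin{proof}
We first work over $\K$, and assume $A\neq0$. Compute $\chi_{PAQ}$ and its degree $d\ge\rk(A)/2$ in $z$. Announce the coefficient of $z^d$, and let $\lambda_0\in\K$ be the first nonzero element that is not a root of it. Every node knows $R=Q(\lambda_0I-S)^{-1}P$, and
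\[
\chi_{PAQ}(\lambda_0,z)=\lambda_0^N\det(I-zRA).
\]
So the characteristic polynomial of $RA$ is $\lambda^{n-d}g(\lambda)$ with $g(0)\ne0$. Take $f$ with $\lambda f\equiv1\pmod g$ and $f\equiv0\pmod{\lambda^n}$, and compute $X=f(RA)R$ by Proposition~\ref{prop:eval}.

The matrix $E=XA$ is an idempotent of rank $d$ that vanishes on $\ker A$. The kernel of $A'=A-AXA=A(I-E)$ contains $\ker A\oplus\im E$. Hence $\rk(A')\le\rk(A)/2$. Recursively compute a generalized inverse $X'$ of $A'$. Since $A'=A(I-XA)=(I-AX)A$, the matrix
\[
X+(I-XA)X'(I-AX)
\]
is a generalized inverse of $A$. The recursion reaches the zero matrix after $O(\log n)$ steps.

Finally, apply to each entry of the result an $\F$-linear map $\K\to\F$ that fixes $1$. This preserves the defining equation, because $A$ has entries in $\F$.
\end{proof}

A column of a matrix is a \emph{pivot} if it is not in the span of the earlier columns. The positions of the pivots depend only on the kernel. We find them by divide and conquer; see Eberly \cite{Ebe} for a randomized parallel algorithm.

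\begin{proposition}\label{prop:piv}
Finding the pivots of a matrix over $\F$ with $O(n)$ rows and columns is fast.
\end{proposition}
\begin{proof}
Pad the matrix to a square whose side is a power of two. We maintain a block-diagonal matrix with the same pivot positions, starting with one block. Split each block into halves $[A_1|A_2]$. Let $X_1$ be a generalized inverse of $A_1$, let $A_2'=(I-A_1X_1)A_2$, and let $X_2$ be a generalized inverse of $A_2'$. The pivots of the block are those of $A_1$ followed by those of $A_2'$. So we may replace it by the two square blocks $X_1A_1$ and $X_2A_2'$, of half the size. All blocks are treated together, with two calls to Proposition~\ref{prop:ginv}. After $O(\log n)$ steps the matrix is diagonal, and its nonzero entries mark the pivots.
\end{proof}

\section{Deterministic Computation of the Frobenius Form}\label{sec:frob}
In this section we prove Theorem~\ref{th:frob}. We regard $\mathcal M=\F^n$ as an $\F[\lambda]$-module on which $\lambda$ acts as $A$. Choosing generators greedily from an arbitrary list gives only a block-triangular form. We will construct a list for which the greedy choice leads to a direct sum.

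Given $O(n)$ vectors $y_i$ and exponents $a_i=O(n)$, computing all the $A^{a_i}y_i$ is fast. Indeed, for each $l$ we multiply by $A^{2^l}$ those vectors whose exponent has bit $l$ set. The next lemma is Keller-Gehrig's doubling \cite{KG}.

\begin{lemma}\label{lem:kg}
Let $w_1,\dots,w_s$ generate $\mathcal M$, where $s=O(n)$. Let $h_i$ be the monic polynomial of least degree such that $h_i(A)w_i$ lies in the submodule generated by $w_1,\dots,w_{i-1}$. Computing all the $h_i$ is fast.
\end{lemma}
\begin{proof}
Given lengths $d_i$ with sum $O(n)$, \emph{prune} them as follows. Concatenate the segments $w_i,Aw_i,\dots,A^{d_i-1}w_i$, find the pivots, and replace $d_i$ by the length of the longest prefix of segment $i$ that consists of pivots. The new lengths sum to at most $n$. The vectors $A^aw_i$ with $a<\deg h_i$ are independent modulo all earlier segments, so the new $d_i$ is at least the minimum of $\deg h_i$ and the old $d_i$.

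Start with all $d_i=1$ and prune. Then double and prune $\lceil\log_2n\rceil$ times. Now $d_i\ge\deg h_i$ for all $i$. Since $\sum_i\deg h_i=n$, equality holds, and the segments form a basis. Invert this basis. The coordinates of $A^{d_i}w_i$ along segment $i$ give $h_i$.
\end{proof}

For a nilpotent matrix $J$, the \emph{height} of a vector $w$ is the least $j$ with $J^jw=0$. We cannot afford to compute the $n$ kernels $\ker J^j$ separately, so we refine them all together.

\begin{lemma}\label{lem:flag}
Let $J\in\F^{n\times n}$ be nilpotent. It is fast to compute a basis $w_1,\dots,w_n$, with its heights $j_1\le\dots\le j_n$, such that for every $j$ the $w_i$ with $j_i\le j$ span $\ker J^j$.
\end{lemma}
\begin{proof}
We maintain a power of two $\ell$ and an invertible matrix $B$. Its columns are divided into consecutive, possibly empty, groups, such that the first $a$ groups span $\ker J^{a\ell}$. Initially $n\le\ell<2n$, $B=I$, and there is one group. When $\ell=1$ we are done.

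To halve $\ell$, let $C$ be the block-diagonal part of the block-triangular matrix $B^{-1}J^{\ell/2}B$. Its $a$-th block is the map induced by $J^{\ell/2}$ on $\ker J^{a\ell}/\ker J^{(a-1)\ell}$. The kernel of this map is $\ker J^{a\ell-\ell/2}/\ker J^{(a-1)\ell}$.

Compute a block-diagonal generalized inverse $X$ of $C$, and the pivots of $[\,I-XC\mid I\,]$. These columns form a basis, each is supported in one block, and those from the left half span $\ker C$. Order them by block, with the kernel vectors first in each block, to obtain a block-diagonal matrix $B'$. Replace $B$ by $BB'$, and split each group after its kernel vectors.
\end{proof}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{enumerate}
\item Compute the characteristic polynomial of $A$. Each node factors it as $\prod_pp^{e_p}$, with $p$ monic and irreducible. Put $g=\prod_pp$ and compute the nilpotent matrix $J=g(A)$.
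\item Compute $w_1,\dots,w_n$ and their heights $j_1,\dots,j_n$ by Lemma~\ref{lem:flag}.
\item Apply Lemma~\ref{lem:kg} to the columns of $J$ followed by $w_1,\dots,w_n$. Let $h_i$ be the polynomial obtained for $w_i$.
\item For each pair $(i,p)$ with $p\mid h_i$, compute $v_{i,p}=\pi_pw_i$.
\item For each $p$, order its pairs by decreasing $j_i$. Let $y_a$ be the sum of the $v_{i,p}$, and $f_a$ the product of the $p^{j_i}$, over the pairs that come $a$-th in these orders.
\item Output $T=[\,y_1|Ay_1|\cdots|A^{\deg f_1-1}y_1|y_2|Ay_2|\cdots\,]$, its inverse, and the $f_a$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm for $\FROB(n,\F)$. Here $\pi_p$ is the projection onto the primary component $\mathcal M_p=\ker p(A)^{e_p}$ along the other primary components.}\label{fig}
\end{figure}

\begin{proof}[Proof of Theorem \ref{th:frob}]
The algorithm is given in Figure~\ref{fig}.

\emph{Correctness.} Fix $p$. On $\mathcal M_p$, the map $J$ is $p(A)$ times an invertible map that commutes with it. The $p$-primary part of $\mathcal M/J\mathcal M$ is therefore $\bar{\mathcal M}=\mathcal M_p/p\mathcal M_p$, a vector space over the field $\F[\lambda]/(p)$. Let $\bar w_i$ be the image of $\pi_pw_i$ in this space.

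The columns of $J$ generate $J\mathcal M$. Adding $w_i$ to these columns and $w_1,\dots,w_{i-1}$ enlarges the generated submodule, with quotient $\F[\lambda]/(h_i)$. Taking $p$-primary parts shows that $p\mid h_i$ if and only if $\bar w_i$ is outside the span of $\bar w_1,\dots,\bar w_{i-1}$. Call such indices selected. By Lemma~\ref{lem:flag}, the selected $\bar w_i$ with $j_i\le j$ form a basis of the image of $\ker p(A)^j$ in $\bar{\mathcal M}$.

By the structure theorem, $\mathcal M_p\cong\bigoplus_a\F[\lambda]/(p^{k_a})$ for some $k_a\ge1$. In the summand $\F[\lambda]/(p^{k_a})$, the kernel of $p^j$ is everything if $k_a\le j$, and consists of multiples of $p$ otherwise. So the image above has dimension $|\{a:k_a\le j\}|$. This holds for all $j$, so the selected heights are exactly the numbers $k_a$, with multiplicity.

The selected vectors $v_{i,p}$ generate $\mathcal M_p$, since they span $\bar{\mathcal M}$ and $p(A)$ is nilpotent on $\mathcal M_p$. Moreover $p^{j_i}$ annihilates $v_{i,p}$. We obtain a surjection
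\[
\bigoplus_{i\text{ selected}}\F[\lambda]/(p^{j_i})\longrightarrow\mathcal M_p
\]
between spaces of equal dimension, hence an isomorphism. By the Chinese remainder theorem, $\mathcal M=\bigoplus_a\F[\lambda]y_a$ and the annihilator of $y_a$ is $(f_a)$. The ordering in Step 5 gives $f_{a+1}\mid f_a$. Thus $T^{-1}AT$ is the Frobenius form.

\emph{Complexity.} Steps 1--3 are fast by Proposition~\ref{prop:eval} and the two lemmas. Step 4 concerns at most $\sum_i\deg h_i\le n$ pairs, but there may be many different projections. Label the polynomials $p$ by distinct strings of $\lceil\log_2n\rceil$ bits. Let $E_l$ be the sum of the $\pi_p$ whose label has bit $l$ set. By the Chinese remainder theorem, $E_l$ is a known polynomial in $A$, so computing it is fast. Each $\pi_p$ is the product over $l$ of $E_l$ or $I-E_l$, according to its label. Hence $O(\log n)$ matrix products give all the $v_{i,p}$. Step 5 is a product with a known zero-one matrix. Step 6 computes $n$ vectors of the form $A^cy_a$ and one inverse.
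\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
For (a), let $d=\deg f_1$, $v=y_1$ and $w=T^{-1}[d,\ast]$. The sequence $wA^iv$ is generated by $f_1$. It begins with $d-1$ zeros and a one, so it satisfies no shorter recurrence. For (b), compare the two Frobenius forms and compose the transformations. For (c), use Propositions~\ref{prop:eval}--\ref{prop:piv}. If $X$ is a generalized inverse of $A$, then the pivots of $I-XA$ form a basis of the kernel, and $Xb$ solves $Ax=b$ whenever a solution exists.
\end{proof}

\section{Sparse Matrices}\label{sec:sparse}
The early levels of Proposition~\ref{prop:chi} are the expensive ones. For a sparse matrix we can skip them, by multiplying by $A$ repeatedly. As in distributed sparse multiplication \cite{CDKL}, we cut $A$ into balanced pieces. The pieces are sent once and then used for all the multiplications.

\begin{proof}[Proof of Theorem \ref{th:sparse}]
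Put $\rho=1-2/\omega$, $\Delta=m/n$ and $\tau=m^{\rho/(1+3\rho)}$. We must reach $O(\tau n^\epsilon)$ rounds, assuming $m\le n^{1+3\rho}$. If $\Delta\le\tau$, send the matrix to one node. Otherwise let $t$ and $h$ be the largest powers of two with
\[
t^2\le\tau^3/\Delta=n\cdot m^{-1/(1+3\rho)},\qquad h^2\le\Delta/\tau .
\]
Both right-hand sides lie between $1$ and $n$. The three quantities $th$, $\Delta/h^2$ and $(n/t^2)^\rho$ are all $\Theta(\tau)$. Pad $A$ to dimension $N<2n$, a power of two. It suffices to compute $\chi_A$.

\emph{Distributing $A$.} Cut $A$ into $h^2$ square blocks of side $N/h$. Sort the nonzero entries by block, and split each block into pieces of at most $\lceil m/h^2\rceil$ entries, with at most $2h^2$ pieces in total. Divide the nodes into teams of between $h^2$ and $2h^2$ nodes. Send the pieces to the first team, at most two per node. Then double the number of teams that hold a copy until all do. By Lemma~\ref{lem:route} this takes $O((\Delta/h^2)\log n)$ rounds.

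\emph{Reaching level $t$.} Suppose that each node holds $O(1)$ vectors of $\K^N$. To multiply one of them by $A$, it sends the relevant $N/h$ coordinates to the teammate that holds each piece, receives $N/h$ partial sums back, and adds them. Every node sends and receives $O(hn)$ words, so all vectors are multiplied in $O(h)$ rounds.

Choose $3t$ distinct values $\zeta\in\K$, and compute $(S+\zeta A)^iV_t$ for $i=0,\dots,3t-1$ in turn. At each step there are $3t\cdot N/t=3N$ columns, and multiplication by $S$ or $\zeta$ is local. So this takes $O(th)$ rounds. The values $U_t^T(S+\zeta A)^iV_t$ occupy $O(n)$ words per node. Interpolating them in $z$ gives the data of level $t$.

\emph{The remaining levels.} Continue as in Proposition~\ref{prop:chi}. At a level $t'\ge t$, each polynomial product reduces to $O(t'^2)$ products of matrices of side $N/t'$. If $t'^2\ge n$, these are computed locally after a rearrangement. Otherwise assign $O(1)$ of them to each of $t'^2$ groups of $s=\lfloor n/t'^2\rfloor$ nodes. A group views its matrices as $s\times s$ matrices of blocks of side $O(t')$, and runs the $O(s^{\rho+\epsilon})$-round algorithm of \cite{CKK} for $s$ nodes. That algorithm is bilinear, so it applies to blocks. In each of its rounds a node exchanges $O(st'^2)=O(n)$ words, which takes $O(1)$ actual rounds. The remaining levels therefore cost $O((n/t^2)^{\rho+\epsilon}\log^2n)$ rounds in total. Rescaling $\epsilon$ completes the proof.
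\end{proof}

\section{Applications to Graph-Theoretic Problems}
Here $G$ has $n$ vertices and at most $m\ge n$ edges, node $v$ knows the edges at vertex $v$, and $p$ is a prime at most polynomial in $n$. We state the bounds for $\omega=9/4$.

\subsection{Walks of all lengths}
Sankowski and W\k{e}grzycki \cite{SW} used the Frobenius form to count walks in the centralized setting. In our model it gives queries in constant time.

\begin{corollary}
Let $G$ be a directed graph. After $O(n^{1/9+\epsilon})$ deterministic rounds, every node $v$ can locally determine, for every $k\ge0$, the number modulo $p$ of closed walks of length $k$ at $v$. Given any source $s$, it can do the same for walks from $s$ to $v$ after $O(1)$ further rounds.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:frob} to the adjacency matrix over $\F_p$, obtaining $A=TCT^{-1}$ with $C$ known to all nodes. Then $A^k[s,v]=T[s,\ast]\,C^k\,T^{-1}[\ast,v]$. Node $v$ lacks only the row $T[s,\ast]$, which $s$ announces.
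\end{proof}

\subsection{Parity problems and spanning trees}
Gallai proved that the vertices of any simple graph can be split into two sets, each inducing a subgraph with even degrees \cite[Problem 5.17]{LovB}. Sutner \cite{Sut} proved that some vertex set meets every closed neighborhood in an odd number of vertices.

\begin{corollary}
In a simple graph, such a partition and such a set can be found deterministically in $O(n^{1/9+\epsilon})$ rounds. The number of spanning trees modulo $p$ can be computed deterministically in $O(\min\{m^{1/12},n^{1/9}\}\,n^\epsilon)$ rounds.
\end{corollary}
\begin{proof}
Let $A$ be the adjacency matrix, $L$ the Laplacian and $d$ the vector of degrees. The two objects are the solutions over $\F_2$ of $Lx=d$ and of $(A+I)x=\mathbf 1$, so Corollary~\ref{cor:all}(c) applies. The number of spanning trees is a cofactor of $L$, which we compute by Theorem~\ref{th:sparse} or Proposition~\ref{prop:eval}.
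\end{proof}

\subsection{Maximum matchings}
\begin{corollary}
The size $\nu$ of a maximum matching in a simple graph can be computed with high probability in $O(\min\{m^{1/12},n^{1/9}\}\,n^\epsilon)$ rounds.
\end{corollary}
\begin{proof}
The Tutte matrix has entries $x_e$ and $-x_e$ at the two positions of each edge $e$, and has rank $2\nu$ \cite{Lov}. The coefficient $c_j$ of $\lambda^{n-j}$ in its characteristic polynomial is, up to sign, the sum of its principal $j\times j$ minors. Hence $c_j=0$ for $j>2\nu$. The product of the $x_e^2$ over a maximum matching arises from exactly one term in the expansion of $c_{2\nu}$, so $c_{2\nu}\ne0$.

Substitute random elements of a prime field of order $\Theta(n^3)$ for the variables, each chosen by one endpoint and sent to the other. By the Schwartz--Zippel lemma, $c_{2\nu}$ stays nonzero with probability $1-O(n^{-2})$. Compute the characteristic polynomial by Theorem~\ref{th:sparse} or Proposition~\ref{prop:eval}, and output half the largest $j$ with $c_j\neq0$.
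\end{proof}

\end{document}
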